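\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\def\EE{\mathbb E}\def\RR{\mathbb R}\def\bE{\mathbf E}
\def\cE{\mathcal E}\def\cG{\mathcal G}\def\cH{\mathcal H}\def\cR{\mathcal R}
\def\Var{\operatorname{Var}}\def\ad{\mathrm{ad}}

\begin{document}
\title{Sharp discretization bounds over long horizons for mean-variance portfolio selection with a two-state drift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the mean-variance problem of Xiong, Xu and Zheng, in which one stock has an unobserved drift equal to $a$ or $b$, with $\gamma=a-b>0$. We ask how well the optimal terminal wealth can be approximated from samples of the innovation process. The interest rate $r$ is assumed to differ from $a$ and $b$, and errors are measured in $L^2$ per unit of expected excess gain. First we determine the minimal error up to constant factors, simultaneously for all horizons $T\ge4/\gamma^2$ and all steps $\delta\le4/\gamma^2$. Then we compute the critical order in $\delta$ for bounds that are uniform in $T$. Its smallest value is $(1+\sqrt3)/12$, and order $1/2$ holds uniformly if and only if $r\notin[b,a]$. Next we show that, for $r$ in the open middle half of $[b,a]$, an error of $\varepsilon<1$ standard deviations takes $\exp\big((2+o(1))\gamma\sqrt{T\log(1/\varepsilon)}\big)$ samples as $T\to\infty$, even if their positions are chosen adaptively. Finally, a truncated Euler scheme attains the minimal error up to a factor polynomial in $T$ and $\log(1/\delta)$.
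\end{abstract}

\section{Introduction}

In the model of Markowitz \cite{M}, an investor minimizes the variance of the terminal wealth for a prescribed mean. Zhou and Li \cite{ZL} solved a continuous-time version with known coefficients. Xiong and Zhou \cite{XZ} treated an investor who sees only the stock prices. They separated filtering from optimization and gave a numerical method. De Franco, Nicolle and Pham \cite{DNP} studied an unknown constant drift with a general prior.

Xiong, Xu and Zheng \cite{XXZ} considered a stock whose drift takes a bull value $a$ or a bear value $b$. Their numerical scheme is driven by the increments of the innovation process on a grid of step $\delta$. For a fixed model and horizon, they bound the $L^2$ error of the wealth and the portfolio by $C(\sqrt\delta+1/\sqrt m)$, where $m$ is the number of particles \cite[Theorem 4.2]{XXZ}. They do not examine how $C$ depends on the horizon $T$ or on the gap $\gamma=a-b$.

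One might expect this dependence to be harmless, because the investor learns the drift exponentially fast. But the variance of the optimal wealth can be carried by the rare paths on which the investor remains undecided. Along such paths the filtering equation amplifies small changes of the innovation.

In this paper we measure this effect for the optimal terminal wealth, over all methods that sample the innovation. We assume $r\notin\{a,b\}$ and normalize the expected excess gain to one. There are four results.

First, for $\delta\le4/\gamma^2\le T$ the minimal error is comparable to
\[
\Big\|\,G\,\min\Big\{1,\ \frac{\gamma^2\delta}4\exp\int_0^T\Var(\mu\,|\,\cG_t)\,dt\Big\}\Big\|_2 ,
\]
with constants independent of $T$ and $\delta$. Here $\mu$ is the drift, $\cG_t$ is the price filtration, and $G$ equals a constant minus the optimal terminal wealth (Theorem \ref{main}).

Second, we find all $\alpha\in(0,1]$ for which a bound $C\delta^\alpha$ can hold uniformly in $T$ (Theorem \ref{order}). The critical order is an explicit function of $(a+b-2r)/(a-b)$, with minimum $(1+\sqrt3)/12\approx0.228$. Whenever $b<r<a$, no method on the grid satisfies the bound $C\sqrt\delta$ of \cite{XXZ} with a constant independent of the horizon. We also find the exponential growth rate of the best constant for every such $\alpha$.

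Third, we compare the error with the standard deviation of the terminal wealth (Theorem \ref{rayleigh}). If $r$ lies outside $[b+\gamma/4,a-\gamma/4]$, a step independent of $T$ gives any prescribed relative accuracy. If $r$ lies in the interior of this interval, then $n=e^{y\gamma\sqrt T}$ optimally placed samples leave the fraction $e^{-y^2/2}+o(1)$ of the variance unexplained as $T\to\infty$. In particular, polynomially many samples are asymptotically no better than none.

Fourth, an Euler scheme for the log-odds, with a computable truncation rule, attains every uniform order below both one and the critical order (Theorem \ref{scheme}).

Section 2 collects two facts about sampled Brownian motion. Section 3 describes the model and the minimal errors. Section 4 discusses earlier lower bounds and proves the two-sided estimate. Section 5 evaluates it for long horizons, and Section 6 presents the scheme.

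\section{Preliminaries}

Both facts in this section are standard, and we include short proofs. Let $B$ be a Brownian motion on $[0,\tau]$, where $\tau\ge1$. Let $D$ be its Malliavin derivative, with domain $\mathbb D^{1,2}$; see \cite{N}. For $0<\Delta\le1$, put $\cH_\Delta=\sigma(B_{k\Delta\wedge\tau}:k\ge1)$.

\begin{theorem}[Conditional Poincar\'e inequality]\label{poincare}
If $F\in\mathbb D^{1,2}$ and $s\mapsto D_sF$ is almost surely absolutely continuous, then
\[
\|F-\EE(F|\cH_\Delta)\|_2^2\le\Delta^2\,\EE\int_0^\tau|\partial_sD_sF|^2ds .
\]
\end{theorem}

\begin{proof}
Let $\Pi$ be the orthogonal projection of $L^2[0,\tau]$ onto the step functions of the grid. Join orthonormal bases of its range and its kernel, and expand $F$ in the associated normalized Hermite polynomials, with coefficients $f_{\mathbf k}$. Let $n(\mathbf k)$ be the total degree in the variables from the kernel. Then
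\[
\|F-\EE(F|\cH_\Delta)\|_2^2=\sum_{n(\mathbf k)\ge1}f_{\mathbf k}^2\le\sum_{\mathbf k}n(\mathbf k)f_{\mathbf k}^2=\EE\|(I-\Pi)DF\|_{L^2}^2 .
\]
The Poincar\'e inequality on each grid interval gives $\|(I-\Pi)f\|_{L^2}\le\Delta\|f'\|_{L^2}$.
\end{proof}

\begin{definition}
A \textbf{sampling rule} with $n$ evaluations observes $B$ at $n$ successively chosen sites in $[0,\tau]$. Each site is a measurable function of the earlier observations and of a random seed independent of $B$. The sites need not increase.
\end{definition}

\begin{lemma}\label{hidden}
Consider either the grid of step $\Delta$, or a sampling rule with $n$ evaluations, in which case put $\Delta=1/n$. For $s\le1$, let $\phi_s$ be the distance from $s$ to the set formed by $0$, $1$ and the sites. Let $\phi_s=0$ for $s>1$. Then $\int_0^1\phi_sds\ge\Delta/8$, and
\[
B=B^0+U\phi ,
\]
where $U$ is standard normal and independent of the $\sigma$-field $\cR$ generated by $B^0$, the sites and the seed. The observed values are $\cR$-measurable. For the grid, $U$ is a function of $(B_s)_{s\le1}$.
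\end{lemma}

\begin{proof}
The sites cut $[0,1]$ into at most $2/\Delta$ intervals $[s_i,s_{i+1}]$. Hence $\int\phi=\frac14\sum(s_{i+1}-s_i)^2\ge\Delta/8$. Put
\[
U=\sum_i\big(2B_{(s_i+s_{i+1})/2}-B_{s_i}-B_{s_{i+1}}\big),\qquad B^0=B-U\phi .
\]
Then $B^0=B$ at the sites. For deterministic sites, $U=\int_0^1\phi'dB$ and $|\phi'|=1$ a.e.\ on $[0,1]$. Thus $\EE U^2=1$ and $\EE(UB_s)=\phi_s$, so $U$ is independent of $B^0$.

The same conclusion holds for a Brownian motion pinned at arbitrary values at these sites. Indeed, changing the values adds a function that is linear on each $[s_i,s_{i+1}]$, and this leaves $U$ unchanged. For a sampling rule, induction on $n$ shows that, given the seed and the observations, $B$ is a Brownian motion pinned at the observed points. This proves the general case.
\end{proof}

\section{Problem formulation}

\subsection{Model setup}

As in \cite{XXZ}, the stock price satisfies $dS_t=\mu S_tdt+S_tdW_t$. The drift $\mu\in\{a,b\}$ is independent of $W$, and $\gamma=a-b>0$. Let $\cG_t=\sigma(S_s:s\le t)$ and $\pi_t=P(\mu=a|\cG_t)$, with $0<\pi_0<1$. The innovation process
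\[
\nu_t=\log(S_t/S_0)-\int_0^t\big(b-\tfrac12+\gamma\pi_s\big)ds
\]
is a $\cG_t$-Brownian motion, and $d\pi_t=\gamma\pi_t(1-\pi_t)d\nu_t$.

The investor starts from $y_0$ and minimizes $\Var(Y_T)$ subject to $\EE Y_T=z$. By \cite[Lemma 3.1]{XXZ}, the optimal terminal wealth is
\[
Y_T=z-(z-y_0e^{rT})\frac{R-1}{\Var R},
\]
where
\[
R=\exp\Big(-\int_0^T(b-r+\gamma\pi_t)d\nu_t-\frac12\int_0^T(b-r+\gamma\pi_t)^2dt\Big).
\]
Minimal errors are proportional to the expected excess gain, so \emph{we normalize $z-y_0e^{rT}=1$}. Then
\[
Y_T=c_1-G,\qquad G=\frac R{\Var R},\qquad c_1=z+\frac1{\Var R}.
\]

\begin{definition}
The \textbf{minimal error} on the grid of step $\delta$ is
\[
\cE(T,\delta)=\big\|Y_T-\EE(Y_T\,|\,\nu_{k\delta\wedge T},\,k\ge1)\big\|_2 .
\]
We write $\cE^{\ad}(T,n)$ for the infimum of $\|Y_T-\widehat Y\|_2$ over all sampling rules with $n$ evaluations of $\nu$ on $[0,T]$, and all measurable functions $\widehat Y$ of the observations and the seed.
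\end{definition}

Independent randomization cannot bring the error on the grid below $\cE(T,\delta)$. Our lower bounds therefore apply to the scheme of \cite{XXZ} with any number of particles.

\subsection{Reduction to one diffusion}

Introduce the dimensionless quantities
\[
\tau=\frac{\gamma^2T}4,\qquad\Delta=\frac{\gamma^2\delta}4,\qquad\kappa=\frac{a+b-2r}{a-b}.
\]
\emph{From now on we assume $\tau\ge1$, $0<\Delta\le1$ and $|\kappa|\ne1$.} The last condition means $r\notin\{a,b\}$. Likewise, $|\kappa|<1$ means $b<r<a$, and $|\kappa|<1/2$ means $b+\gamma/4<r<a-\gamma/4$.

The positive constants $c,C$ may change from line to line. They depend only on $\kappa$, $\pi_0$ and, where one is present, a fixed exponent $\alpha$ or $\ell$. The symbol $\asymp$ denotes two-sided bounds with such constants. In all limits, $\kappa$ and $\pi_0$ are fixed.

For $t=4s/\gamma^2$, put $B_s=\frac\gamma2\nu_t$ and $\xi_s=\frac12\log\frac{\pi_t}{1-\pi_t}$, and write $x_0=\xi_0$. Then $B$ is a Brownian motion on $[0,\tau]$, and It\^o's formula gives
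\begin{equation}\label{xi}
d\xi_s=\tanh\xi_s\,ds+dB_s,\qquad d\tanh\xi_s=V(\xi_s)\,dB_s,\qquad V(x):=\cosh^{-2}x .
\end{equation}
Since $|V'|\le2V$, we have
\begin{equation}\label{V}
e^{-2|y|}V(x)\le V(x+y)\le e^{2|y|}V(x).
\end{equation}
The accumulated posterior variance is
\[
A_s=\int_0^sV(\xi_v)dv,\qquad A:=A_\tau=\int_0^T\Var(\mu|\cG_t)\,dt\in[0,\tau].
\]
We also set
\[
g(x)=\frac{e^{-\kappa x}}{\cosh x},\quad w(x)=\frac{e^{-2\kappa x}}{\cosh x},\quad\ell_0=(2|\kappa|-1)^+,\quad\ell_*=\sqrt{1-2\kappa^2+2\ell_0^2}.
\]
Let $\iota=1$ if $|\kappa|<1/2$, and $\iota=0$ otherwise. The difference $\ell_*^2-\ell_0^2$ equals $1-2\kappa^2$ in the first case and $2(|\kappa|-1)^2$ in the second. Hence $\ell_*>\ell_0$.

Let $\bE_x$ denote the expectation under which $\xi$ is a driftless Brownian motion started at $x$. Let $q_s$ and $Q_s$ be the heat kernel and the heat semigroup. Finally, define a probability measure by $dP^*=G^2dP/\EE G^2$.

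\begin{lemma}\label{reduce}
We have $G=\beta g(\xi_\tau)$ for a constant $0<\beta\le e^{C\tau}$. Moreover,
\begin{equation}\label{Z}
Z_\tau:=\bE_{x_0}w(\xi_\tau)\asymp\tau^{-\iota/2}e^{\ell_0^2\tau/2}.
\end{equation}
For every nonnegative functional $F$ of $\xi$,
\begin{equation}\label{tilt}
\EE^*F=\frac{\bE_{x_0}[w(\xi_\tau)F]}{Z_\tau},\qquad\EE[G^2F]\asymp\tau^\iota e^{-\ell_*^2\tau/2}\,\bE_{x_0}[w(\xi_\tau)F].
\end{equation}
Also $\Var Y_T\asymp\EE G^2$, and the ratio of these two quantities tends to $1$ as $\tau\to\infty$.
\end{lemma}

\begin{proof}
By \eqref{xi},
\[
-d\log g(\xi_s)=(\kappa+\tanh\xi_s)dB_s+\tfrac12(\kappa+\tanh\xi_s)^2ds+\tfrac12(1-\kappa^2)ds .
\]
Since $b-r+\gamma\pi_t=\frac\gamma2(\kappa+\tanh\xi_s)$, it follows that $R=e^{(1-\kappa^2)\tau/2}g(\xi_\tau)/g(x_0)$. By Girsanov's theorem, the law of $\xi$ on $[0,s]$ has density
\begin{equation}\label{gir}
e^{-s/2}\cosh\xi_s/\cosh x_0
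\end{equation}
with respect to Wiener measure. As $g^2\cosh=w$, the first formula in \eqref{tilt} follows.

If $|\kappa|<1/2$, then $w$ is positive and integrable, which gives \eqref{Z}. If $\kappa\le-1/2$, then $e^{\ell_0x}\mathbf 1_{x\ge0}\le w(x)\le2e^{\ell_0x}$, which again gives \eqref{Z}. The case $\kappa\ge1/2$ is symmetric. Consequently,
\[
\EE R^2\asymp e^{(1/2-\kappa^2)\tau}Z_\tau\asymp\tau^{-\iota/2}e^{(\ell_*^2-\ell_0^2)\tau/2}\to\infty .
\]
As a function of $\tau$, $R$ is a martingale of mean one. So $\EE R^2$ is nondecreasing, and it exceeds $1$ at $\tau=1$. Hence $\Var R\asymp\EE R^2$, with ratio tending to $1$. The remaining claims follow from $\EE G^2=\EE R^2/(\Var R)^2$ and $\Var Y_T=1/\Var R$.
\end{proof}

\begin{remark}
Bayes' formula gives $\xi_\tau=x_0+\frac\gamma2\big(\log(S_T/S_0)-\frac{a+b-1}2T\big)$. So $Y_T$ is an explicit function of the final price, as is familiar in Bayesian portfolio problems (cf.\ \cite{DNP}). Our lower bounds concern methods that take the innovation as their input, as the scheme of \cite{XXZ} does.
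\end{remark}

\section{Error bounds based on Malliavin calculus}

Lower bounds for methods that sample a driving Brownian motion go back to Clark and Cameron \cite{CC}. For regular scalar equations on a fixed interval the optimal order is in general one, and M\"uller-Gronbach \cite{MG} found the asymptotic constants. Hefter, Herzwurm and M\"uller-Gronbach \cite{HHM} proved lower bounds for adaptive methods under local assumptions. Specially constructed equations can have arbitrarily slow convergence \cite{JMY,QLC}. From this literature we take the idea of varying the noise between the sites.

These results fix the equation and the horizon, and let the number of samples grow. Strong error bounds that are uniform in time are known under contractivity assumptions \cite{FG}, but the drift in \eqref{xi} is expanding everywhere. We need an estimate that remains sharp when $e^A$ is much larger than $1/\Delta$. It is expressed through
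\[
\Theta(\eta)=\big\|G\min\{1,\eta e^A\}\big\|_2,\qquad\eta>0 .
\]
Note that
\begin{equation}\label{double}
\Theta(\eta)\le\Theta(\lambda\eta)\le\lambda\Theta(\eta)\qquad(\lambda\ge1).
\end{equation}

\subsection{The upper bound}

\begin{proposition}\label{upper}
For every $\eta>0$,
\[
\cE(T,\delta)\le\big(1+(|\kappa|+3)\Delta/\eta\big)\,\Theta(\eta).
\]
\end{proposition}

\begin{proof}
We apply Theorem \ref{poincare} to the damped variable $F=G/(1+\eta e^A)$. By \cite[Theorem 2.2.1]{N}, $\xi_t\in\mathbb D^{1,2}$ and its derivative solves the linearized equation. Thus, for $s\le t$,
\[
D_s\xi_t=e^{A_t-A_s},\qquad D_sA=\int_s^\tau V'(\xi_t)e^{A_t-A_s}dt .
\]
Since $|V'|\le2V$, we have $|D_sA|\le2(e^{A-A_s}-1)$. Therefore
\[
|\partial_sD_s\xi_\tau|=V(\xi_s)e^{A-A_s},\qquad|\partial_sD_sA|=|V'(\xi_s)+V(\xi_s)D_sA|\le2V(\xi_s)e^{A-A_s}.
\]
The derivatives $D\xi_\tau$ and $DA$ are bounded and $\xi_\tau$ has Gaussian tails. So $F\in\mathbb D^{1,2}$, with
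\[
D_sF=-F\Big[(\kappa+\tanh\xi_\tau)D_s\xi_\tau+\frac{\eta e^A}{1+\eta e^A}D_sA\Big].
\]
Hence $|\partial_sD_sF|\le(|\kappa|+3)FV(\xi_s)e^{A-A_s}$. As $V\le1$,
\[
\int_0^\tau V(\xi_s)^2e^{-2A_s}ds\le\int_0^\tau e^{-2A_s}dA_s\le1 .
\]
Theorem \ref{poincare} now gives $\|F-\EE(F|\cH_\Delta)\|_2\le(|\kappa|+3)\Delta\|Fe^A\|_2$. Finally,
\[
0\le G-F=\eta e^AF\le G\min\{1,\eta e^A\}.
\]
So the estimator $\EE(F|\cH_\Delta)$ of $G$ has the stated accuracy.
\end{proof}

\subsection{The lower bound}

We use the notation of Lemma \ref{hidden}. For $u\in\RR$, let $\xi^u$ solve the first equation in \eqref{xi} pathwise, with $B$ replaced by $B^0+u\phi$. Put $G^u=\beta g(\xi^u_\tau)$. Then $\xi^U=\xi$ and $G^U=G$. Write $B^*=\max_{s\le1}|B_s|$.

\begin{lemma}\label{sens}
The map $u\mapsto\xi^u_\tau$ is $C^1$ and strictly increasing. Its derivative $J$ at $u=U$ satisfies
\begin{equation}\label{J}
J\ge c\,e^{-2B^*}\Delta e^A .
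\end{equation}
For $0<v\le1$ and both signs,
\begin{equation}\label{sep}
|\xi_\tau^{U\pm v}-\xi_\tau|\ge c\,v\,e^{-2B^*}\min\{1,\Delta e^A\}.
\end{equation}
\end{lemma}

\begin{proof}
Differentiating the integral equation gives, for $t\ge1$,
\[
\partial_u\xi^u_t=\int_0^1\phi_sV(\xi^u_s)\exp\Big(\int_s^tV(\xi^u_{s'})ds'\Big)ds>0 .
\]
If $|u-U|\le1$ and $s\le1$, then $|\xi^u_s|\le|x_0|+2+B^*$, so $V(\xi^u_s)\ge ce^{-2B^*}$. Together with $\int\phi\ge\Delta/8$ and $A_1\le1$, this proves \eqref{J}. It also shows that $h_t=|\xi^{U\pm v}_t-\xi_t|$ satisfies $h_1\ge cv\Delta e^{-2B^*}$.

After time $1$ the two solutions have the same noise. By \eqref{V},
\[
h_t'=|\tanh(\xi_t\pm h_t)-\tanh\xi_t|\ge\tfrac12V(\xi_t)(1-e^{-2h_t}).
\]
Equivalently, $(e^{2h_t}-1)'\ge V(\xi_t)(e^{2h_t}-1)$. Thus $h_\tau\ge\frac12\log(1+2h_1e^{A-1})$, which implies \eqref{sep}.
\end{proof}

To use this lemma we must control $B^*$, $U$ and the slope of $g$ at $\xi_\tau$ on the rare paths that determine $\Theta(\Delta)$. Put $\chi(y)=\min\{1,\Delta e^y\}^2$ and
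\[
d\widetilde P=\Theta(\Delta)^{-2}G^2\chi(A)\,dP .
\]
For $\Delta=1$ we have $\widetilde P=P^*$.

\begin{lemma}\label{tight}
The following hold uniformly in $\tau$ and $\Delta$.
\begin{enumerate}
\item[(i)] $\widetilde P(E)\le CP(E)^{1/2}$ for $E\in\sigma(B_s:s\le1)$.
\item[(ii)] Under $\widetilde P$, the variable $\xi_\tau$ has a density bounded by $C$.
\item[(iii)] $\widetilde P(E)\le e^{C\tau}P(E)^{1/2}$ for every event $E$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $H_t(x)=\bE_x[w(\xi_t)\chi(A_t)]$ for $t\ge0$. We have $0\le V\le1$ and $\chi(y)\le\chi(y+s)\le e^{2s}\chi(y)$ for $s\ge0$. Since $\log w$ is Lipschitz, $Q_sw\asymp w$ for $s\in\{1,2\}$. For these $s$, the Markov property at time $t$ gives $H_{t+s}\asymp H_t$, and the Markov property at time $s$ gives $H_{t+s}\asymp Q_sH_t$. Hence
\[
H_{t+1}\asymp H_t\asymp Q_1H_t\asymp Q_2H_t ,
\]
uniformly in $t$ and in the space variable. If $|x-y|\le1$, then $q_1(y-\cdot)\le Cq_2(x-\cdot)$, so $H_t(y)\le CH_t(x)$. By iteration,
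\[
H_t(y)\le Ce^{C|x-y|}H_t(x)\qquad(x,y\in\RR,\ t\ge0).
\]

On $\sigma(B_s:s\le1)=\sigma(\xi_s:s\le1)$, the density of $\widetilde P$ with respect to Wiener measure is therefore at most
\[
e^2H_{\tau-1}(\xi_1)/H_\tau(x_0)\le Ce^{C|\xi_1-x_0|}.
\]
By \eqref{gir}, the density of $P$ there is bounded below. The Cauchy--Schwarz inequality gives (i).

Next, $q_1(y-x)w(y)\le Cw(x)$ for all $x,y$. So the density of $\xi_\tau$ under $\widetilde P$ at $y$ is at most
\[
\frac{e^2\,\bE_{x_0}[\chi(A_{\tau-1})q_1(y-\xi_{\tau-1})]\,w(y)}{H_\tau(x_0)}\le C\frac{H_{\tau-1}(x_0)}{H_\tau(x_0)}\le C .
\]

Finally, $d\widetilde P/dP\le e^{2\tau}R^2/\EE R^2\le e^{2\tau}R^2$. As $R$ is an exponential martingale with bounded integrand, $\EE R^4\le e^{C\tau}$. This gives (iii).
\end{proof}

\begin{theorem}\label{main}
Let $r\notin\{a,b\}$. For all $\tau\ge1$, $0<\Delta\le1$ and $n\ge1$,
\[
c\,\Theta(\Delta)\le\cE(T,\delta)\le(|\kappa|+4)\,\Theta(\Delta),\qquad\cE^{\ad}(T,n)\ge c\,\tau^{-1/2}\,\Theta(1/n),
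\]
where $c>0$ depends only on $\kappa$ and $\pi_0$.
\end{theorem}

\begin{proof}
The upper bound is Proposition \ref{upper} with $\eta=\Delta$. We prove the two lower bounds together, putting $\Delta=1/n$ for a sampling rule. Every estimator $\widehat G$ of $G$ is $\cR$-measurable.

Let $M\ge1$ and $v=1/M$. The standard normal density $q_1$ satisfies $q_1(u)\le e^{3/2}q_1(u\pm v)$ for $|u|\le M$. Conditioning on $\cR$, we obtain
\[
\EE\big[|G^{U\pm v}-\widehat G|^2;\,|U|\le M\big]\le e^{3/2}\|G-\widehat G\|_2^2 .
\]
By the triangle inequality,
\begin{equation}\label{shift}
\EE\big[\max_\pm|G^{U\pm v}-G|^2;\,|U|\le M\big]\le C\|G-\widehat G\|_2^2 .
\end{equation}

Since $|\kappa|\ne1$, the Lebesgue measure of $\{x:|\kappa+\tanh x|<1/M_0\}$ tends to zero as $M_0\to\infty$. By Lemma \ref{tight}(i) and (ii), we can fix $M_0=M_0(\kappa,\pi_0)$ so that
\[
\Omega_0=\{B^*\le M_0,\ |\kappa+\tanh\xi_\tau|\ge1/M_0\}
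\]
has $\widetilde P$-probability at least $3/4$.

The function $\log g$ is concave, with derivative $-(\kappa+\tanh x)$. On $\Omega_0$, take the sign in $U\pm v$ to be that of $\kappa+\tanh\xi_\tau$. Because $\xi^u_\tau$ increases with $u$,
\[
G^{U\pm v}\le G\exp\big(-|\xi^{U\pm v}_\tau-\xi_\tau|/M_0\big).
\]
By \eqref{sep}, it follows that $\max_\pm|G^{U\pm v}-G|\ge cvG\min\{1,\Delta e^A\}$ on $\Omega_0$. Now \eqref{shift} gives
\[
\|G-\widehat G\|_2^2\ge cM^{-2}\,\Theta(\Delta)^2\,\big(\tfrac34-\widetilde P(|U|>M)\big).
\]
It remains to choose $M$ with $\widetilde P(|U|>M)\le1/4$. For the grid, a constant $M$ suffices by Lemma \ref{tight}(i). For a sampling rule, $M=C\sqrt\tau$ suffices by Lemma \ref{tight}(iii).
\end{proof}

\begin{remark}\label{adapt}
For fixed $T$, the theorem gives order one, in agreement with \cite{CC,MG}. By \eqref{double}, it also gives
\[
c\,\tau^{-3/2}\,\cE(T,\delta)\le\cE^{\ad}(T,\lceil T/\delta\rceil)\le\cE(T,\delta).
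\]
Thus adaptive sampling gains at most a polynomial factor. Our budget $n$ applies to every path. We make no claim about rules for which only the expected number of evaluations is bounded.
\end{remark}

\section{Long horizons}

\subsection{The best order that is uniform in the horizon}

For $0<\alpha\le1$, the best constant in a bound of order $\alpha$ is
\[
K_\alpha(\tau)=\sup_{0<\Delta\le1}\Delta^{-\alpha}\cE(T,\delta).
\]
By Theorem \ref{main} and \eqref{double}, requiring $T/\delta$ to be an integer would change it only by a bounded factor.

We estimate $K_\alpha$ through moments of the derivative $e^A$ of the flow. The link between such moments and the separation of nearby trajectories is known from Baxendale and Stroock \cite{BS}. Here the moments can be computed, because $V$ is the potential of P\"oschl and Teller \cite{PT}, whose ground state is explicit.

\begin{lemma}\label{moment}
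Let $\ell>0$ and $p=\ell(\ell+1)/2$. If $\ell\ne\ell_0$, then
\begin{equation}\label{mup}
\bE_{x_0}[w(\xi_\tau)e^{pA}]\le Ce^{\max(\ell,\ell_0)^2\tau/2}.
\end{equation}
If $\ell>\ell_0$, then for each $\tau\ge1$ there is an integer $j\ge0$ such that
\begin{equation}\label{mlow}
\bE_{x_0}[w(\xi_\tau)e^{pA};\ j\le A<j+1]\ge c\,\tau^{-1/2}e^{\ell^2\tau/2}.
\end{equation}
\end{lemma}

\begin{proof}
The function $\psi=\cosh^{-\ell}$ satisfies $\frac12\psi''+pV\psi=\frac12\ell^2\psi$. By Girsanov's theorem, for $F\ge0$,
\begin{equation}\label{ground}
\bE_{x_0}[w(\xi_\tau)e^{pA}F]=e^{\ell^2\tau/2}\,\psi(x_0)\,\EE^{(\ell)}\big[w(\xi_\tau)\cosh^\ell(\xi_\tau)F\big].
\end{equation}
Here, under $P^{(\ell)}$, we have $d\xi_s=-\ell\tanh\xi_s\,ds+d\overline W_s$ for a Brownian motion $\overline W$.

Put $\sigma=\ell+\ell_0$ and $\lambda=(\ell_0^2-\ell^2)/2$. Then $w\cosh^\ell\le C\cosh^\sigma$. The generator of $\xi$ under $P^{(\ell)}$ maps $\cosh^\sigma$ to
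\[
\lambda\cosh^\sigma+(\sigma/2-\lambda)\cosh^{\sigma-2}.
\]
By Jensen's inequality, $f(s)=\EE^{(\ell)}\cosh^\sigma\xi_s$ satisfies $f'\le\lambda f+Cf^\vartheta$, where $\vartheta=(1-2/\sigma)^+<1$. Hence
\[
(f^{1-\vartheta})'\le(1-\vartheta)(\lambda f^{1-\vartheta}+C).
\]
For $\lambda\ne0$ this yields $f(s)\le Ce^{\lambda^+s}$, and \eqref{mup} follows.

If $\ell>\ell_0$, then $f$ is bounded, so $\xi_\tau$ is tight under $P^{(\ell)}$. It\^o's formula gives
\[
(\ell+\tfrac12)A=\ell\tau+\log\frac{\cosh\xi_\tau}{\cosh x_0}-\int_0^\tau\tanh\xi_s\,d\overline W_s .
\]
The integral has variance at most $\tau$. So, with $P^{(\ell)}$-probability at least $1/2$, we have $|\xi_\tau|\le C$ and $A$ lies in a deterministic interval of length $C\sqrt\tau$. For some $j$, the event $\{|\xi_\tau|\le C,\ j\le A<j+1\}$ then has probability at least $c/\sqrt\tau$. Its indicator in \eqref{ground} gives \eqref{mlow}.
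\end{proof}

\begin{theorem}\label{order}
Let $r\notin\{a,b\}$ and $z-y_0e^{rT}=1$. Put
\[
\alpha_*=\frac{\ell_*(\ell_*+1)}4,\qquad\text{where}\quad
\ell_*^2=\begin{cases}1-2\kappa^2,&|\kappa|\le1/2,\\ 6\kappa^2-8|\kappa|+3,&|\kappa|\ge1/2.\end{cases}
\]
For $0<\alpha\le1$, we have $\sup_{\tau\ge1}K_\alpha(\tau)<\infty$ if and only if
\[
\alpha<\alpha_*,\qquad\text{or}\qquad\alpha=\alpha_*\ \text{ and }\ |\kappa|\ge1/2 .
\]
Moreover, with $\ell=(\sqrt{1+16\alpha}-1)/2$,
\begin{equation}\label{rate}
\lim_{\tau\to\infty}\frac1\tau\log K_\alpha(\tau)=\frac{\max(\ell,\ell_0)^2-\ell_*^2}4 .
\end{equation}
In particular, order $1/2$ holds uniformly in the horizon if and only if $r\notin[b,a]$. The minimum of $\alpha_*$ is $(1+\sqrt3)/12$, reached at $r=b+\gamma/6$ and $r=a-\gamma/6$.
\end{theorem}

\begin{proof}
Let $p=2\alpha=\ell(\ell+1)/2$. Since $p\le2$, we have $\min\{1,x\}^2\le x^p$ for $x>0$. Theorem \ref{main} therefore gives $K_\alpha^2\le C\EE[G^2e^{pA}]$. The right side increases with $p$. By \eqref{tilt} and \eqref{mup}, for every $\ell'\ge\ell$ with $\ell'>\ell_0$,
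\begin{equation}\label{Kup}
K_\alpha(\tau)^2\le C_{\ell'}\,\tau^\iota e^{(\ell'^2-\ell_*^2)\tau/2}.
\end{equation}

Conversely, the choice $\Delta=e^{-j}$ in Theorem \ref{main} gives
\[
K_\alpha(\tau)^2\ge ce^{pj}\,\EE[G^2;A\ge j]\ge c\,\EE[G^2e^{pA};\ j\le A<j+1].
\]
If $\ell>\ell_0$, then \eqref{tilt} and \eqref{mlow} yield
\begin{equation}\label{Klow}
K_\alpha(\tau)^2\ge c\,\tau^{\iota-1/2}e^{(\ell^2-\ell_*^2)\tau/2}.
\end{equation}
For every $\ell$, the choice $\Delta=1$ gives $K_\alpha^2\ge c\EE G^2\ge ce^{(\ell_0^2-\ell_*^2)\tau/2}$. These bounds prove \eqref{rate}.

Recall that $\ell_*>\ell_0$. If $\ell<\ell_*$, we can take $\ell'<\ell_*$ in \eqref{Kup}, so $K_\alpha$ is bounded. If $\ell>\ell_*$, it is unbounded by \eqref{Klow}. Suppose $\ell=\ell_*$. For $\iota=0$, $K_\alpha$ is bounded by \eqref{Kup}. For $\iota=1$, it is at least $c\tau^{1/4}$ by \eqref{Klow}.

Finally, $6\kappa^2-8|\kappa|+3=6(|\kappa|-\frac23)^2+\frac13$. Thus $\ell_*>1$ for $|\kappa|>1$, and $\ell_*<1$ for $0<|\kappa|<1$. At $\kappa=0$ we have $\alpha_*=1/2$, and this order is not attained. The smallest value of $\ell_*^2$ is $1/3$, at $|\kappa|=2/3$.
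\end{proof}

\begin{remark}
In \cite[Theorem 4.2]{XXZ} the horizon is $T=1$, so $\tau=\gamma^2/4$. By \eqref{rate}, for fixed $0<|\kappa|<1$ and $\pi_0$, the constant in that theorem must grow exponentially in $\gamma^2$. At $|\kappa|=2/3$ it is at least $e^{(1/24-o(1))\gamma^2}$ per unit of expected excess gain. By Remark \ref{adapt}, the same is true for every method that uses $\lceil1/\delta\rceil$ values of the innovation.
\end{remark}

\subsection{The number of samples for a given relative error}

We now compare the error with the standard deviation of $Y_T$. This ratio does not depend on how the excess gain is normalized. It is governed by the law of $A$ under $P^*$.

For $|\kappa|<1/2$, formula \eqref{tilt} shows that $\xi$ behaves under $P^*$ like a Brownian bridge, so $A$ should behave like twice its local time at zero. A local time also governs the derivative of the flow in the bifurcation models of Bass and Burdzy \cite{BB}. We obtain the limit by the moment method of Darling and Kac \cite{DK}.

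\begin{lemma}\label{local}
Let $|\kappa|\le1/2$. Under $P^*$, the variable $A/(2\sqrt\tau)$ converges in law as $\tau\to\infty$. The limit has the tail function
\[
\Psi(y)=\begin{cases}e^{-y^2/2},&|\kappa|<1/2,\\ P(|N(0,1)|>y),&|\kappa|=1/2,\end{cases}\qquad y\ge0 .
\]
\end{lemma}

\begin{proof}
Let $\Sigma_k=\{v\in(0,1)^k:\sum v_i<1\}$ and $v_{k+1}=1-\sum_{i\le k}v_i$. By the Markov property,
\[
\bE_{x_0}[w(\xi_\tau)A^k]=k!\,\tau^k\int_{\Sigma_k}\int_{\RR^k}\Big(\prod_{i=1}^kq_{\tau v_i}(x_i-x_{i-1})V(x_i)\Big)Q_{\tau v_{k+1}}w(x_k)\,dx\,dv .
\]
The function $\sqrt{2\pi s}\,q_s$ is bounded by $1$ and tends to $1$ as $s\to\infty$. Also $\int V=2$.

If $|\kappa|<1/2$, then $\sqrt{2\pi s}\,Q_sw$ is bounded by $\int w$ and tends to $\int w$. Dominated convergence gives
\[
\EE^*\Big(\frac A{2\sqrt\tau}\Big)^k\to\frac{k!}{(2\pi)^{k/2}}\int_{\Sigma_k}\prod_{i=1}^{k+1}v_i^{-1/2}dv=\frac{k!\sqrt\pi}{2^{k/2}\Gamma(\frac{k+1}2)}=2^{k/2}\,\Gamma\Big(\frac k2+1\Big).
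\]
If $|\kappa|=1/2$, then $w(x)=2/(1+e^{\pm2x})$. So $Q_sw\le2$ and $Q_sw\to1$, and the limit is
\[
\frac{k!}{(2\pi)^{k/2}}\int_{\Sigma_k}\prod_{i=1}^kv_i^{-1/2}dv=\frac{k!}{2^{k/2}\Gamma(\frac k2+1)}=\EE|N(0,1)|^k .
\]
These are the moments of the two stated laws, and they determine those laws.
\end{proof}

\begin{theorem}\label{rayleigh}
\begin{enumerate}
\item[(i)] Let $|\kappa|\le1/2$ and $y>0$. Suppose that $\tau\to\infty$, and that $\log(1/\Delta)$ and $\log n$ are both $(y+o(1))\gamma\sqrt T$. Then
\[
\frac{\cE(T,\delta)^2}{\Var Y_T}\to\Psi(y),\qquad\frac{\cE^{\ad}(T,n)^2}{\Var Y_T}\to\Psi(y).
\]
In particular, for $|\kappa|<1/2$ and fixed $0<\varepsilon<1$, the least $n$ with $\cE^{\ad}(T,n)\le\varepsilon\sqrt{\Var Y_T}$ is
\[
\exp\Big((2+o(1))\,\gamma\sqrt{T\log(1/\varepsilon)}\Big).
\]
\item[(ii)] Let $|\kappa|>1/2$ and $|\kappa|\ne1$. If $0<\alpha\le1$ and $\alpha<\ell_0(\ell_0+1)/4$, then $\cE(T,\delta)\le C\Delta^\alpha\sqrt{\Var Y_T}$ for all $\tau\ge1$ and $\Delta\le1$.
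\end{enumerate}
\end{theorem}

\begin{proof}
(i) We have $\gamma\sqrt T=2\sqrt\tau$. By Lemma \ref{reduce}, we may replace $\Var Y_T$ by $\EE G^2$. Proposition \ref{upper} with $\eta=\tau\Delta$ and Lemma \ref{local} give
\[
\frac{\cE(T,\delta)^2}{\EE G^2}\le(1+C/\tau)^2\,\EE^*\min\{1,\tau\Delta e^A\}^2\to\Psi(y).
\]
The grid with $\Delta=\tau/n$ gives the same upper limit for $\cE^{\ad}$.

For the lower bound, use Lemma \ref{hidden}, with $\Delta=1/n$ for a sampling rule. It suffices to consider the best $\cR$-measurable estimator $\widehat G=\EE(G|\cR)$. Fix $0<\theta<1$ and put
\[
E=\{|G-\widehat G|\le\theta G,\ J\ge\tau\}.
\]
On $E$ we have $\widehat G/2\le\beta g(\xi_\tau)\le\widehat G/(1-\theta)$. The concave function $\log g$ has nonzero limiting slopes at $\pm\infty$. So this condition confines $\xi_\tau$ to a set, determined by $\cR$, of Lebesgue measure at most $C_\theta$.

The map $u\mapsto\xi^u_\tau$ is increasing, and its derivative is at least $\tau$ on $E$. A change of variables gives $P(E|\cR)\le C_\theta/\tau$. Hence
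\[
\EE[G^2;E]\le\frac{C_\theta}{(1-\theta)^2\tau}\,\EE\widehat G^2\le\frac{C_\theta}{(1-\theta)^2\tau}\,\EE G^2 .
\]
Thus $P^*(E)\to0$, and
\[
\frac{\|G-\widehat G\|_2^2}{\EE G^2}\ge\theta^2\,P^*(J\ge\tau)-o(1).
\]
By Lemma \ref{tight}(i) with $\Delta=1$, the variable $B^*$ is tight under $P^*$. So \eqref{J} and Lemma \ref{local} give $P^*(J\ge\tau)\ge\Psi(y)-o(1)$. All these estimates are uniform over sampling rules. Letting $\theta\uparrow1$ proves both limits.

The last claim follows because $\cE^{\ad}$ is nonincreasing in $n$, and $e^{-y^2/2}=\varepsilon^2$ at $y=2\sqrt{\log(1/\varepsilon)}$.

(ii) Here $2\alpha=\ell(\ell+1)/2$ with $\ell<\ell_0$. By \eqref{Z}, \eqref{tilt} and \eqref{mup}, $\EE^*e^{2\alpha A}\le C$. Theorem \ref{main} gives
\[
\cE(T,\delta)^2\le C\Delta^{2\alpha}\,\EE G^2\;\EE^*e^{2\alpha A}\le C\Delta^{2\alpha}\Var Y_T .\qedhere
\]
\end{proof}

\section{An explicit scheme}

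\subsection{The scheme and its analysis}

The upper bounds above are attained by conditional expectations. We now give a nearly optimal method that takes $O(T/\delta)$ operations once $c_1$ and $\beta$ are known. These two constants require only the one-dimensional Gaussian integral $Z_\tau$.

Let $N=\tau/\Delta$ be an integer and $s_k=k\Delta$. Starting from $\widehat\xi_0=x_0$ and $\widehat A_0=0$, define
\[
\widehat\xi_{k+1}=\widehat\xi_k+\Delta\tanh\widehat\xi_k+B_{s_{k+1}}-B_{s_k},\qquad\widehat A_{k+1}=\widehat A_k+\Delta V(\widehat\xi_k).
\]
Put $\Lambda=(\tau+\log(1/\Delta))^2$ and $\eta=\Lambda\Delta$. The output is
\[
\widehat Y=c_1-\widehat G,\qquad\widehat G=\beta g(\widehat\xi_N)\,\mathbf 1\{\eta e^{\widehat A_N}\le1/4\}.
\]
Thus the Euler value is discarded when the computed amplification is too large.

\begin{theorem}\label{scheme}
Let $r\notin\{a,b\}$, $\tau\ge1$ and $\Delta\le1$, with $\tau/\Delta$ an integer. Then
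\[
\|Y_T-\widehat Y\|_2\le C\big(\tau+\log(1/\Delta)\big)^2\,\cE(T,\delta).
\]
Consequently, for every $0<\alpha<\min\{1,\alpha_*\}$ we have $\|Y_T-\widehat Y\|_2\le C\Delta^\alpha$, uniformly in the horizon.
\end{theorem}

\begin{proof}
By Theorem \ref{main} and \eqref{double}, the first claim follows from $\|G-\widehat G\|_2\le C\Theta(\eta)$. If $\eta>1/4$, then $\widehat G=0$ and this is immediate. Assume $\eta\le1/4$.

By \eqref{xi} and integration by parts, the accumulated quadrature error is
\[
I_k:=\sum_{j<k}\int_{s_j}^{s_{j+1}}(\tanh\xi_s-\tanh\xi_{s_j})ds=\sum_{j<k}\int_{s_j}^{s_{j+1}}(s_{j+1}-s)V(\xi_s)dB_s .
\]
The stochastic integral has quadratic variation at most $\Delta^2\tau$. Let $\Omega_1$ be the event that $\max_k|I_k|\le\eta$ and that $|B_s-B_{s_j}|\le\sqrt\eta$ for all $j$ and $s\in[s_j,s_{j+1}]$. Since $\Lambda\ge\tau$ and $N\le e^{\sqrt\Lambda}$, the exponential martingale inequality gives
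\[
P(\Omega_1^c)\le2e^{-\Lambda^2/(2\tau)}+2Ne^{-\Lambda/2}\le4e^{\sqrt\Lambda-\Lambda/2}.
\]
Both $|\xi_\tau|$ and $|\widehat\xi_N|$ are at most $|x_0|+\tau+|B_\tau|$, so $\|G-\widehat G\|_4\le e^{C\tau}$. On the other hand, $\Theta(\eta)\ge\Delta\|G\|_2\ge e^{-C\sqrt\Lambda}$. Therefore
\[
\|(G-\widehat G)\mathbf 1_{\Omega_1^c}\|_2\le Ce^{C\sqrt\Lambda-\Lambda/8}\le C\Theta(\eta).
\]

It remains to show that $|G-\widehat G|\le CG\min\{1,\eta e^A\}$ on $\Omega_1$. Put $h_k=|\widehat\xi_k-\xi_{s_k}|$. By \eqref{V},
\[
h_k\le\eta+\sum_{j<k}(\widehat A_{j+1}-\widehat A_j)\,\frac{e^{2h_j}-1}2 .
\]
Let $L\le N$ be the last index with $\eta e^{\widehat A_L}\le1/4$. On $[0,\widehat A_L]$, the convex function $f(x)=-\frac12\log(1-2\eta e^x)$ satisfies $f(0)\ge\eta$ and $f'=(e^{2f}-1)/2$. By induction,
\[
h_k\le f(\widehat A_k)\le2\eta e^{\widehat A_k}\qquad(k\le L).
\]
For $s\in[s_j,s_{j+1}]$ we have $|\xi_s-\xi_{s_j}|\le2\sqrt\eta$. So \eqref{V} gives $V(\xi_s)\ge V(\widehat\xi_j)(1-2h_j-4\sqrt\eta)$. Integrating and summing over $j<L$, we obtain
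\[
A\ge\widehat A_L-4\eta e^{\widehat A_L}-4\sqrt\eta\,\widehat A_L\ge\widehat A_L-1-4\sqrt\eta\log(1/\eta)\ge\widehat A_L-4 .
\]
If $L=N$, then $h_N\le1/2$. As $\log g$ is Lipschitz,
\[
|G-\widehat G|\le CGh_N\le CG\min\{1,\eta e^A\}.
\]
If $L<N$, then $\widehat G=0$ and $\eta e^{\widehat A_L+1}>1/4$. Hence $\eta e^A\ge c$, and the same bound holds. This proves the first claim.

For the second, choose $\alpha'$ with $\alpha<\alpha'<\min\{1,\alpha_*\}$. By \eqref{Kup}, $\cE(T,\delta)\le C\Delta^{\alpha'}e^{-c\tau}$. The product $\Lambda\Delta^{\alpha'-\alpha}e^{-c\tau}$ is bounded.
\end{proof}

\subsection{Numerical values}

The following values are computed from the formula in Theorem \ref{order}. They show that the critical order is not monotone in $|\kappa|$.

\begin{center}
\begin{tabular}{c|ccccccc}
$|\kappa|$&$0$&$1/4$&$1/2$&$2/3$&$0.9$&$1.1$&$3/2$\\ \hline
$\min\{1,\alpha_*\}$&$0.500$&$0.453$&$0.302$&$0.228$&$0.368$&$0.667$&$1$\\
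attained&no&no&yes&yes&yes&yes&yes
\end{tabular}
\end{center}

The example simulated in \cite{XXZ} has $a=0.04$, $b=0.032$ and $r=0.03$. It corresponds to $\kappa=3/2$, where order one is possible for the terminal wealth uniformly in the horizon. Once the interest rate lies strictly between the bear and bull drifts, even order $1/2$ cannot hold uniformly.

\end{document}
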